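# A short proof of the Livshitz–Temlyakov theorems on Weak Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We give short proofs of the convergence criteria that Livshitz and Temlyakov [LT] found for the Weak Greedy Algorithm (WGA) with monotone and with regularly spaced weakness sequences. We first fix the notation. A *dictionary* in a real Hilbert space $H$ is a set $\mathcal D$ of unit vectors whose linear span is dense. A *weakness sequence* is a sequence $\tau=\{t_k\}_{k=1}^\infty$ in $[0,1]$.

**Weak Greedy Algorithm.** Given $f\in H$, put $f_0:=f$ and $G_0:=0$. For $m=1,2,\dots$:

1). choose $\varphi_m\in\mathcal D$ with
$$|\langle f_{m-1},\varphi_m\rangle|\ge t_m\sup_{g\in\mathcal D}|\langle f_{m-1},g\rangle|;$$

2). put
$$G_m:=G_{m-1}+\langle f_{m-1},\varphi_m\rangle\varphi_m,\qquad f_m:=f-G_m.$$

The residuals $f_m$ satisfy
$$\|f_m\|^2=\|f_{m-1}\|^2-\langle f_{m-1},\varphi_m\rangle^2. \tag{1.1}$$
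We say that *the WGA converges for $\tau$* if $\|f_m\|\to0$ for all $H$, $\mathcal D$, $f$ and all permitted choices of the $\varphi_m$. Temlyakov [T1] obtained a sufficient condition.

**Theorem A.** *The WGA converges for every weakness sequence with*
$$\sum_{k=1}^\infty\frac{t_k}{k}=\infty. \tag{1.2}$$

The main result of [LT] adds the converse for monotone sequences. Section 2 contains a proof of both directions, including Theorem A.

**Theorem 1.** *Let $1\ge t_1\ge t_2\ge\dots\ge0$. The WGA converges for $\tau$ if and only if (1.2) holds.*

In Section 3 the same two lemmas yield the second criterion of [LT].

**Theorem 2.** *Let $n_1<n_2<\dots$ be positive integers such that $\Delta_k:=n_{k+1}-n_k$ is nondecreasing and $n_{k+1}/n_k$ is nonincreasing. Let $0<t\le1$, and let $t_m=t$ for $m\in\{n_1,n_2,\dots\}$ and $t_m=0$ otherwise. The WGA converges for $\tau$ if and only if*
$$\sum_{k=1}^\infty\frac{\sqrt{\Delta_k}}{n_k}=\infty. \tag{1.3}$$

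Later, Temlyakov [T2] found a criterion for arbitrary $\tau$, and Novikov [N] derived from it a criterion in the form of a single series. The proofs of necessity that we know of all rest on the "equalizer" of [LT] or on its extension in [T2]. The equalizer splits one coordinate of the residual into two equal ones. Its dictionary elements are determined recursively, with a stopping rule and a corrected last step. It is applied to $2^s$ pairs of coordinates in the $s$-th generation, and the resulting dictionary depends on $\tau$.

Our construction raises one new coordinate at a time, at the expense of all the old ones. The dictionary is fixed in advance, every step is given by one formula, and the number of steps per coordinate is prescribed. Raising the $(k+1)$-st coordinate costs $O(t_k/k)$, so the series (1.2) appears directly. For sufficiency, a single inequality replaces both the Cauchy sequence argument of [T1] and [LT], which goes back to Jones [J], and the separate identification of the limit.

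Several ingredients are borrowed. Residuals with equal coordinates, small steps in a plane, and the deletion of a coordinate when $t_m$ is large all come from [LT]. Projection onto a succession of nearby lines is a familiar device; Borodin and Kopecká [BK, Theorem 3] use it in the case $\sum t_k^2<\infty$. The conclusion of Lemma 2.1 is essentially known from [T1], [T2]. Its proof here combines an estimate of DeVore and Temlyakov [DT] with the standard replacement of $f$ by a nearby combination of dictionary elements (see, for example, [BCDD]).

The only result we use without proof is Hardy's inequality (see [Z, Ch. 1, §9]), which is also used in [LT]: for $x_j\ge0$,
$$\sum_{m=1}^\infty\Big(\frac{x_1+\dots+x_m}{m}\Big)^2\le4\sum_{m=1}^\infty x_m^2. \tag{1.4}$$

## 2. PROOF OF THEOREM 1

We start with sufficiency, for which $\tau$ need not be monotone.

**Lemma 2.1.** *Suppose that the WGA does not converge for $\tau$. Then there are nonnegative sequences $\{a_m\},\{b_m\}\in\ell_2$ such that $mb_m$ is nondecreasing and*
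$$t_m/m\le a_mb_m,\qquad m=1,2,\dots$$

*Proof.* By (1.1) the norms of the residuals do not increase, so some run of the algorithm has $\|f_m\|\ge\varepsilon>0$ for all $m$. Choose a finite sum $h=\sum\beta_ig_i$, $g_i\in\mathcal D$, with $\|f-h\|\le\varepsilon/2$. Put
$$a_0:=\sum|\beta_i|,\qquad a_m:=|\langle f_{m-1},\varphi_m\rangle|,\qquad \rho_m:=\sup_{g\in\mathcal D}|\langle f_{m-1},g\rangle|.$$
Then $\{a_m\}\in\ell_2$ by (1.1), and
$$\|f_{m-1}\|^2=\langle f_{m-1},f-h\rangle+\langle f_{m-1},h-G_{m-1}\rangle\le\tfrac12\|f_{m-1}\|^2+\rho_m(a_0+\dots+a_{m-1}).$$
Since $t_m\rho_m\le a_m$, this gives $t_m\varepsilon^2/2\le a_m(a_0+\dots+a_{m-1})$. Take $b_m:=2\varepsilon^{-2}(a_0+\dots+a_{m-1})/m$. This sequence belongs to $\ell_2$ by (1.4). $\square$

As $\sum a_mb_m<\infty$, the lemma proves Theorem A and the sufficiency in Theorem 1.

We turn to necessity. Let $H=\ell_2$ with the standard basis $\{e_j\}$, and write
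$$u_k:=e_1+\dots+e_k.$$

**The dictionary.** Let $\mathcal D$ consist of all unit vectors whose positive coordinates sum to at most $1$ and whose negative coordinates sum to at least $-1$. It contains every $e_j$. If $x\in\ell_2$ has nonnegative coordinates and $g\in\mathcal D$, then $\langle x,g\rangle$ is a difference of two numbers from $[0,\max_jx_j]$. Hence, for such $x$,
$$\sup_{g\in\mathcal D}|\langle x,g\rangle|=\max_jx_j. \tag{2.1}$$

Call the passage from such an $x$ to $x-\langle x,g\rangle g$, $g\in\mathcal D$, an *$s$-step* if $|\langle x,g\rangle|\ge s\max_jx_j$. By (2.1), it is permitted as the $m$-th step of the WGA whenever $t_m\le s$. Its *cost* is $\langle x,g\rangle^2$, the decrease of the squared norm. For example, if $c>0$ and $k\ge2$, the choice $g=e_k$ takes $cu_k$ to $cu_{k-1}$. This is a $1$-step of cost $c^2$, which we call a *deletion*. The next lemma goes in the opposite direction.

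**Lemma 2.2.** *Let $c>0$ and let $k,N$ be positive integers. There are $N$ successive $\frac1{2N}$-steps, of total cost at most $c^2/N$, that take $cu_k$ to a positive multiple of $u_{k+1}$.*

*Proof.* For $0\le\lambda\le1$ the vectors
$$v_\lambda:=u_k+\lambda e_{k+1},\qquad w_\lambda:=e_{k+1}-\frac\lambda k\,u_k$$
form an orthogonal basis of the plane spanned by $u_k$ and $e_{k+1}$. We have $\|w_\lambda\|^2=1+\lambda^2/k\in[1,2]$, and therefore $g_\lambda:=w_\lambda/\|w_\lambda\|\in\mathcal D$.

Starting from $cu_k=cv_0$, use $g_\lambda$ for $\lambda=\frac1N,\frac2N,\dots,1$ in turn. Suppose that before the step with $g_\lambda$ the residual is $rv_\mu$, where $\mu=\lambda-1/N$ and $0<r\le c$. Its largest coordinate is $r$. Since $\langle v_\mu,w_\lambda\rangle=\mu-\lambda=-1/N$,
$$\frac r{2N}\le|\langle rv_\mu,g_\lambda\rangle|\le\frac rN.$$
So this is a $\frac1{2N}$-step of cost at most $c^2/N^2$. It removes the component along $w_\lambda$ and leaves $r'v_\lambda$, where
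$$r'=r\,\frac{k+\mu\lambda}{k+\lambda^2}\in(0,c].$$
After $N$ steps the residual is a positive multiple of $v_1=u_{k+1}$. $\square$

Now let $\tau$ be nonincreasing with $\sum t_k/k<\infty$, so that $t_k\to0$. We may assume that all $t_k>0$, because replacing $t_k$ by $\max(t_k,1/k)$ preserves the hypotheses and only restricts the permitted steps. Choose $K$ with
$$t_K\le\frac12,\qquad\sum_{k\ge K}\frac{t_k}k\le\frac18.$$
For $k\ge K$ put $N_k:=\lfloor1/(2t_k)\rfloor\ge1$. Then $2t_k\le1/N_k\le4t_k$.

Take $f:=u_{2K}$ and make $K$ deletions, which gives $f_K=u_K$. Then, for $k=K,K+1,\dots$, apply Lemma 2.2 with $N=N_k$ to the current residual $c_ku_k$. At least $k$ steps precede this application, so each of its steps has an index $m>k$. These steps are permitted, since $t_m\le t_k\le1/(2N_k)$.

Finally, $kc_k^2=\|c_ku_k\|^2\le\|f_K\|^2=K$. Hence for every $m$
$$\|f_m\|^2\ge K-\sum_{k\ge K}\frac{c_k^2}{N_k}\ge K-4K\sum_{k\ge K}\frac{t_k}k\ge\frac K2.$$
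Thus the WGA does not converge for $\tau$, and Theorem 1 is proved. $\square$

**Remark 2.1.** Only the $e_j$ and the vectors $g_\lambda$ with $k\ge1$ and rational $\lambda$ are ever chosen. They form a single countable dictionary that serves for all the counterexamples in this paper.

## 3. PROOF OF THEOREM 2

Again we treat sufficiency first. Suppose that the WGA does not converge for $\tau$, and take $a_m,b_m$ from Lemma 2.1. Put $q:=n_2/n_1$, so that $n_{k+1}\le qn_k$ for all $k$. Since $mb_m$ is nondecreasing, $b_{n_k}\le qb_m$ for $n_k\le m<n_{k+1}$. Therefore $\sum_k\Delta_kb_{n_k}^2\le q^2\sum_mb_m^2$, and
$$t\sum_k\frac{\sqrt{\Delta_k}}{n_k}\le\sum_ka_{n_k}\sqrt{\Delta_k}\,b_{n_k}\le q\Big(\sum_ma_m^2\Big)^{1/2}\Big(\sum_mb_m^2\Big)^{1/2}<\infty.$$
So (1.3) implies convergence.

For necessity, suppose that the series in (1.3) converges. Then $\Delta_k\to\infty$, since otherwise $n_k=O(k)$ and the series would diverge. Choose $K$ with
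$$\Delta_K\ge16,\qquad\sum_{k\ge K}\frac{\sqrt{\Delta_k}}{n_k}\le\frac18.$$
For $k\ge K$ put $N_k:=\lceil\sqrt{\Delta_k}\,\rceil-1$. Then
$$N_k^2\le\Delta_k-1,\qquad N_k-1\ge\tfrac12\sqrt{\Delta_k}. \tag{3.1}$$

We use the dictionary of Section 2. Put $L:=n_K$, take $f:=u_{2L}$ and make $L$ deletions, which gives $f_{n_K}=u_L$. Suppose that $k\ge K$ and that $f_{n_k}$ is a positive multiple of $u_{j_k}$, where $j_K=L$. The next $\Delta_k-1$ steps have $t_m=0$, so any choice is permitted in them. We continue as follows.

1). Apply Lemma 2.2 with $N=N_k$, and do so $N_k$ times in a row. By (3.1) there are enough steps for this.

2). At any steps that remain before $n_{k+1}$, choose a basis vector orthogonal to the residual. This changes nothing.

3). At step $n_{k+1}$ make a deletion.

Then $f_{n_{k+1}}$ is a positive multiple of $u_{j_{k+1}}$, where $j_{k+1}=j_k+N_k-1$. By (3.1) and the monotonicity of $\Delta_k$,
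$$j_k\ge n_K+\sum_{l=K}^{k-1}\frac{\Delta_l}{2\sqrt{\Delta_k}}\ge\frac{n_k}{2\sqrt{\Delta_k}}.$$
Each application of the lemma in 1), and the deletion in 3), starts from a residual $cu_j$ with $j\ge j_k$ and $jc^2\le L$. Their combined cost is thus at most
$$N_k\cdot\frac{L}{j_kN_k}+\frac L{j_k}=\frac{2L}{j_k}\le4L\,\frac{\sqrt{\Delta_k}}{n_k}.$$
Summing over $k\ge K$ gives $\|f_m\|^2\ge L/2$ for all $m$. Theorem 2 is proved. $\square$

**Remark 3.1.** Of the two assumptions on $\{n_k\}$, the proof of sufficiency needs only that $n_{k+1}/n_k$ be bounded, as in [LT, Remark 3.1]. The proof of necessity needs only that $\Delta_k$ be nondecreasing (compare [N, Lemma 2.6]).
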